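# Memorization Characterizes the Curse of Dimensionality in Private Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which estimation tasks on high-dimensional Gaussian data become harder under approximate *differential privacy* (DP). Kumar, Pandey, Sarkar and Tian showed that privacy can raise the sample complexity of sparse covariance problems exponentially, and asked which structural assumptions prevent this. We give a criterion that covers every class of Gaussian covariances and every task. Up to logarithmic factors and an additive $1/\epsilon^2$, the private sample complexity is the least $n$ at which some accurate estimator has mutual information at most $\epsilon^2 n$ with its sample. Private algorithms are known to obey this information bound. We prove the converse, by a black-box reduction whose cost does not depend on the dimension or the condition number.

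We then turn to covariances with $k$ nonzero entries per row. Any task that can be solved from an entrywise estimate has a privacy cost that grows at most as the *square root* of the length of its answer. For PCA without an eigengap, $n$ private samples capture the variance of the best direction with about $(\epsilon n)^2$ nonzero coordinates, and in general no more. As a result, the fraction of the top eigenvalue that can be captured from $\mathrm{poly}(k,\log d)$ samples is $\Theta(1/\sqrt k)$.

## 1 Introduction

We consider estimation from samples in $\mathbb R^d$ whose covariance is unknown but structured. Structure can make the dimension almost irrelevant. If the covariance is *$k$-row-column sparse* ($k$-RCS), meaning that each row and column has at most $k$ nonzero entries, then $\mathrm{poly}(k,\log d)$ samples suffice for covariance estimation and PCA [BL08].

Kumar, Pandey, Sarkar and Tian [KPST26] showed that privacy can undo this saving. Under approximate DP, estimating a $k$-RCS covariance requires $\widetilde\Omega(k\sqrt d)$ samples, a privacy cost that Zhang [Zha26] has since matched. In contrast, they showed that PCA needs only $\mathrm{poly}(k,\log d)$ samples when the leading eigenvector is also sparse. Their guiding question was when this curse of dimensionality is inherent, and what structure removes it. The available answers treat one model and one loss at a time.

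Many private lower bounds share an explanation. A private algorithm reveals only $O(\epsilon^2 n)$ nats about $n$ independent samples. Feldman, Lyu and Talwar [FLT26] recover the known lower bounds for mean estimation, selection and PCA by showing that accuracy requires more *memorization* than this. However, low memorization looks far weaker than privacy. It is an average-case property, it says nothing about data outside the model, and it permits an algorithm to publish some records outright. This leads to two questions.

*Is the need to memorize the only source of a curse of dimensionality under DP?*

*If so, which sparse covariance tasks escape the curse?*

### 1.1 Our results

We answer the first question affirmatively for Gaussian data, in the following general model.

**Model 1 (Gaussian task).** A task consists of a class $\mathcal C$ of positive semidefinite $d\times d$ matrices, a finite set $\mathcal Y$ of answers, and a set $\mathcal G_\Sigma\subseteq\mathcal Y$ of correct answers for each $\Sigma\in\mathcal C$. An algorithm receives i.i.d. samples from $\mathcal N(0,\Sigma)$. It has *failure probability* $\beta$ if, for every $\Sigma\in\mathcal C$, its output lies in $\mathcal G_\Sigma$ with probability at least $1-\beta$.

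Bounded real-valued estimates fit this model after rounding. Our applications concern a special case.

**Model 2 (Sparse Gaussian task).** In Model 1, every $\Sigma\in\mathcal C$ is $k$-RCS and has $\|\Sigma\|_{\rm op}\le1$. The support of $\Sigma$ is unknown.

The *memorization* of an algorithm $\mathcal A$ on a distribution $P$ is $\mathrm{mem}(\mathcal A,P):=I(X;\mathcal A(X))$, where $X\sim P^n$ [BBF+21]. We compare two sample complexities of a task, both at failure probability $\beta$.

- $N_{\rm priv}(\epsilon,\delta,\beta)$ is the least $n$ at which an $(\epsilon,\delta)$-DP algorithm solves it.
- $N_{\rm mem}(\epsilon,\beta)$ is the least $n$ at which some algorithm solves it with $1+\mathrm{mem}(\mathcal A,\mathcal N(0,\Sigma))\le\epsilon^2n$ for all $\Sigma\in\mathcal C$.

**Privacy and memorization.** Our main result, Theorem 1, takes any algorithm on $n$ samples and returns a DP algorithm on
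$$4n+\widetilde O\Big(\frac{\sqrt{nh}+h}{\epsilon}\Big)$$
samples. The two algorithms have nearly the same output distribution on every centered Gaussian on which the first memorizes at most $h$ nats, where $h\ge1$. Theorem 2 deduces that for every task and all small $\delta$,
$$N_{\rm priv}+\epsilon^{-2}=\widetilde\Theta(N_{\rm mem}),$$
allowing an arbitrarily small constant change in $\beta$. Memorization lower bounds are therefore a complete method for Gaussian tasks. In the other direction, a private upper bound needs only an information estimate on typical data. Table 1 compares this with earlier reductions.

**Table 1.** General reductions to approximate DP, for constant $\epsilon$ and accuracy, with logarithms omitted. The last column is the best bound each one gives for estimating $d$ Gaussian means in $\ell_\infty$ (see Appendix A for nonzero means). The correct answer is $\sqrt d$.

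| Assumption on an $n$-sample estimator | Private samples | $d$ means |
|---|---|---|
| Replicable [BGH+23, HIK+24] | $n$ | $d$ |
| Robust, with $p$ parameters [HKMN23, AUZ23] | $n+p$ | $d$ |
| Memorization $h$, Gaussian data (Thm. 1) | $n+h$ | $\sqrt d$ |

The proof mixes the records by a random matrix with orthonormal rows, which produces exact Gaussian samples. Deleting records confines this matrix to a coordinate subspace. By rotational invariance, that subspace behaves like a uniformly random one. Proposition 1 shows that such a restriction barely changes the probability of any event of measure $e^{-O(h)}$, and low memorization means that only such events matter.

**Sparse covariance tasks.** Suppose that a task under Model 2 has $b$-bit answers and can be solved from any estimate of $\Sigma$ with entrywise error $\nu\le k^{-1/2}$. Theorem 3 solves it privately from
$$\widetilde O\Big(\frac1{\nu^2}+\frac{\sqrt b}{\nu\epsilon}\Big)$$
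samples. The answer need not be unique, nor depend continuously on $\Sigma$.

**Private PCA without a gap.** Write $\lambda^{(s)}(\Sigma)$ for the maximum of $v^\top\Sigma v$ over $s$-sparse unit vectors $v$.

**Problem 1 (Gap-free PCA).** Under Model 2, privately output a unit vector $v$, not necessarily sparse, with $v^\top\Sigma v$ as large as possible.

Theorem 4 attains $\lambda^{(s)}(\Sigma)-\alpha$ from $\widetilde O(k^2/\alpha^2+k\sqrt s/(\alpha\epsilon))$ samples. Theorem 5 is a converse. It starts from any nonsingular sparse covariance, with condition number $\kappa$, and applies a random phase to each coordinate. No private algorithm then beats $\lambda^{(s)}$ by more than $10\epsilon n\sqrt{\kappa k/s}$ on average. On these families, a nearly optimal sparse direction is necessary to avoid the curse, as well as sufficient. Table 2 shows the resulting threshold.

**Table 2.** Problem 1 with $\lambda_1(\Sigma)=1$, constant $\epsilon$, inverse-polynomial $\delta$, and $d$ large in terms of $k$.

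| Target for $v^\top\Sigma v$ | Non-private | Our results |
|---|---|---|
| $1/(2\sqrt k)$ | $\mathrm{poly}(k,\log d)$ | $\mathrm{poly}(k,\log d)$ (Cor. 1) |
| From $C/\sqrt k$ to $0.99$ | $\mathrm{poly}(k,\log d)$ | $\sqrt d$, up to $\mathrm{poly}(k,\log d)$ (Thm. 4, Cor. 1) |

Our results concern sample complexity, and the reduction is not computationally efficient. They also require Gaussian samples, whereas the upper bounds of [KPST26, Zha26] allow sub-Gaussian ones. Appendix A shows that Theorem 1 is false for arbitrary distributions.

### 1.2 Related work

**Information and stability.** Information bounds for private algorithms go back to [MMP+10]. Versions for approximate DP appear in [RRST16, FLT26], and Lemma 7 is a bound of this known kind. Bun et al. [BGH+23] prove that privacy and replicability are polynomially equivalent for general statistical tasks. That equivalence necessarily loses a square, so it cannot distinguish $\sqrt d$ from $d$.

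**Black-box privatization.** Subsample-and-aggregate [NRS07] needs independent runs to give nearby answers. Reductions from robustness [HKMN23, AUZ23] pay for the dimension of the parameter. Mechanisms that evaluate a function on large subsets of the data appear in [FDY22, GKK+23, LRSS25, SS25]. Our passage from stability under deletions to DP follows this line, particularly [FDY22, GKK+23]. The new step is to derive that stability from low memorization.

**Random mixing.** Random combinations of records have been used for private covariance release [BBDS12] and private Gaussian sampling [GHKM23, ZYE26]. Those works release the mixed records, whereas we keep them hidden. Our geometric estimate builds on the sampling theorem of Klartag and Regev [KR11], and on their method of descending one dimension at a time along a martingale.

**Private PCA.** Gap-free PCA without sparsity is studied in [GKTY26, EN26], with sample sizes at least linear in $d$. Our lower bound uses the score form of fingerprinting [BUV14, CWZ23]. The use of expanders as hard sparse instances comes from [KPST26].

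## 2 Preliminaries

**General notation.** Logarithms are natural, and $c,C>0$ are universal constants that may change between occurrences. The notation $\widetilde O$ hides polylogarithmic factors in the parameters, including $1/\delta$. All sets and maps are Borel. We write $\|M\|_\infty$ for the largest absolute entry of a matrix. The entrywise threshold $\mathcal T_\tau$ keeps entries of magnitude greater than $\tau$ and sets the rest to zero.

**Differential privacy.** A dataset is a matrix whose rows are records. Two datasets are neighbors if they differ in at most one row. An algorithm is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in O]\le e^\epsilon\Pr[\mathcal A(X')\in O]+\delta$ for all neighbors $X,X'$ and all events $O$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$.

**Fact 1** ([KPST26, Appendix A]). If $P(O)\le e^\epsilon Q(O)+\delta$ and $Q(O)\le e^\epsilon P(O)+\delta$ for all $O$, then every $\phi$ that is square-integrable under both satisfies
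$$|\mathbb E_P\phi-\mathbb E_Q\phi|\le2\epsilon\,\mathbb E_Q|\phi|+2\sqrt\delta\sqrt{\mathbb E_P\phi^2+\mathbb E_Q\phi^2}.$$

**Memorization.** For an algorithm with countable range, $\mathcal A(y\mid X)$ is the probability of output $y$ on input $X$. We use a tail version of memorization.

**Definition 1.** $\mathcal A$ is *$(h,\eta)$-bounded on $P$* if there is a distribution $Q$ such that $\Pr[\mathcal A(Y\mid X)>e^hQ(Y)]\le\eta$, where $X\sim P^n$ and $Y=\mathcal A(X)$.

The distribution $Q$ may depend on $P$, and our reduction does not need to know it.

**Fact 2.** $\mathcal A$ is $(h,\eta)$-bounded on $P$ whenever $h\ge(1+\mathrm{mem}(\mathcal A,P))/\eta$.

*Proof.* Let $Q$ be the law of $Y$ and let $\iota:=\log(\mathcal A(Y\mid X)/Q(Y))$. Then $\mathbb E\iota=\mathrm{mem}(\mathcal A,P)$ and $\Pr[\iota<-x]\le e^{-x}$. Hence $\mathbb E\iota_+\le1+\mathrm{mem}(\mathcal A,P)$, and Markov's inequality applies. ∎

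**Geometry of the sphere.** Let $\sigma$ be the uniform probability measure on $S^{D-1}$. For a function $g$ on the sphere, let $\mathcal Rg(u)$ be its average over $S^{D-1}\cap u^\perp$.

**Fact 3** ([KR11, Theorem 5.2]). Let $g,g'\ge0$ be bounded functions on $S^{D-1}$ with mean $1$, and let $s:=\log(2\sup g)\log(2\sup g')$. If $s\le cD$, then $|\mathbb E_{u\sim\sigma}[g'(u)\mathcal Rg(u)]-1|\le Cs/D$.

**Fact 4** (Busemann's intersection inequality [Bus53]; see [Gar07] for Borel sets). Every bounded $g\ge0$ on $S^{D-1}$ satisfies $\mathbb E(\mathcal Rg)^D\le(\mathbb E g^{D/(D-1)})^{D-1}$.

The usual form of Fact 4 says that, among bounded sets $K$ of a given volume, centered balls maximize $\mathbb E_u\mathrm{vol}_{D-1}(K\cap u^\perp)^D$. We have applied it to the star-shaped set with radial function $g^{1/(D-1)}$.

## 3 Sampling Frames from Random Subspaces

An *$n$-frame* in $\mathbb R^m$ is an $n\times m$ matrix with orthonormal rows. For a subspace $H$ of dimension at least $n$, let $\mu_H$ be the uniform distribution on $n$-frames whose rows lie in $H$. We write $\mu$ when $H$ is the whole space. In this section, we show that $\mu_H(E)\approx\mu(E)$ for any set $E$ that is not too small and a random $H$ of small codimension. We start with moment bounds on the sphere.

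**Lemma 1.** Let $g\ge0$ on $S^{D-1}$ have mean $1$ and $\sup g\le e^\ell$, where $\ell\ge1$. Let $\rho:=\mathcal Rg(u)$ for $u\sim\sigma$. For $1\le p\le cD/\ell$ and $x:=Cp^2\ell^2/D^2$,
$$\mathbb E\rho^p\le1+x,\qquad \mathbb E\big[\rho^{-p}\mathbf 1(\rho\ge\tfrac12)\big]\le1+x,\qquad 2^p\Pr[\rho<\tfrac12]\le x.$$

*Proof.* Let $\xi:=\rho-1$, so that $\mathbb E\xi=0$. We first show that for a small universal $c_0$,
$$\Pr[|\xi|\ge z]\le4e^{-c_0Dz/\ell}\qquad(0<z\le1).\tag{1}$$
Otherwise, one of $\{\xi\ge z\}$ and $\{\xi\le-z\}$ contains a set $B$ of measure exactly $2e^{-c_0Dz/\ell}$. Apply Fact 3 with $g'=\mathbf 1_B/\sigma(B)$, for which $s\le2c_0Dz$. It gives $z\le2Cc_0z$, which is false for small $c_0$.

Taylor's theorem bounds $\rho^p$ (with the plus sign) and $\rho^{-p}\mathbf 1(\rho\ge\frac12)$ (with the minus sign) by
$$1\pm p\xi+4p^2\xi^2e^{2p|\xi|}\mathbf 1(|\xi|\le1)+\rho^p\mathbf 1(\rho>2).$$
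For the minus sign and $\rho>2$, we used $p\xi\le\rho^p$. If $p\le c_0D/(4\ell)$, integrating (1) bounds the expectation of the third term by $O(p^2\ell^2/D^2)$.

Fact 4 gives $\mathbb E\rho^D\le\sup g\le e^\ell$. Since $p,\ell\le cD$, the last term has expectation at most $2^{p-D}e^\ell\le e^{-D/2}=O(D^{-2})$. This proves the first two claims. Finally, (1) gives $2^p\Pr[\rho<\frac12]\le4e^{-c_0D/(4\ell)}=O(\ell^2/D^2)$. ∎

We next compare a set of frames with a set of unit vectors.

**Lemma 2.** There is a universal $C_1$ such that the following holds. Let $D\ge2n$ and $h\ge1$, and let $E$ be a set of $n$-frames in $\mathbb R^D$ with $\mu(E)\ge e^{-h}$. Define
$$\rho_E(w):=\frac{\mu_{w^\perp}(E)}{\mu(E)},\qquad \gamma:=\frac{\sqrt{nh}+h}{D}.$$
If $1\le\ell\le1/(C_1\gamma)$ and $\sigma(B)=e^{-\ell}$, then $|\mathbb E_{w\sim\sigma}[\rho_E(w)\mid w\in B]-1|\le C_1\gamma\ell$.

*Proof.* Let $g:=\frac12(1+e^\ell\mathbf 1_B)$, which has mean $1$ and values in $[\frac12,e^\ell]$. Let $U\sim\mu$ have rows $u_1,\dots,u_n$. Let $M_j$ be the average of $g$ over the unit sphere of $\{u_1,\dots,u_j\}^\perp$, so that $M_0=1$ and $M_j\ge\frac12$.

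Given $u_1,\dots,u_j$, the ratio $M_{j+1}/M_j$ is the variable $\rho$ of Lemma 1 for the function $g/M_j\le e^{2\ell}$, in dimension $D-j\ge D/2$. So there are universal $c_2,C_2$ such that, for $1\le p\le c_2D/\ell$ and $x:=C_2p^2\ell^2/D^2$,
$$\mathbb EM_{j+1}^p\le(1+x)\mathbb EM_j^p,\qquad \mathbb EM_{j+1}^{-p}\le(1+x)\mathbb EM_j^{-p}+x.$$
The second bound uses $M_{j+1}^{-p}\le2^p$ when the ratio is below $\frac12$. By induction, $\mathbb EM_n^{\pm p}\le2e^{nx}$. Conditioning on $U\in E$ and applying Jensen's inequality gives $\mathbb E[M_n\mid U\in E]^{\pm p}\le2e^{h+nx}$. Hence
$$\big|\log\mathbb E[M_n\mid U\in E]\big|\le\frac{2h}{p}+\frac{C_2np\ell^2}{D^2}.$$

Choose $p:=c_2h/(\gamma\ell)$. Then $p\le c_2D/\ell$ because $\gamma\ge h/D$, and $p\ge1$ if $C_1\ge1/c_2$. Since $nh\le\gamma^2D^2$, the right side is at most $C_3\gamma\ell$, where $C_3:=2/c_2+C_2c_2$. If $C_1\ge4C_3$, this gives $|\mathbb E[M_n\mid U\in E]-1|\le2C_3\gamma\ell$.

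Finally, let $(U,w)$ be a uniform $(n+1)$-frame. Conditioning first on $U$, and then instead on $w$, shows that
$$2\,\mathbb E[M_n\mid U\in E]-1=\frac{\Pr[U\in E,\ w\in B]}{\mu(E)\sigma(B)}=\mathbb E[\rho_E(w)\mid w\in B].$$
The claim follows. ∎

**Lemma 3.** In the setting of Lemma 2, let $\lambda\ge C_1\gamma$, $w\sim\sigma$, $\rho:=\rho_E(w)$ and $\xi:=\min\{|\rho-1|,1\}/\lambda$. Then $\mathbb E[(1+\rho)e^{\xi/2}]\le8$.

*Proof.* Let $1\le\ell\le1/\lambda$. By Lemma 2, neither $\{\rho>1+\lambda\ell\}$ nor $\{\rho<1-\lambda\ell\}$ contains a set of measure $e^{-\ell}$. Each is therefore contained in a set $B$ of that measure, and Lemma 2 gives $\mathbb E[(1+\rho)\mathbf 1_B]\le3e^{-\ell}$. Thus
$$\mathbb E[(1+\rho)\mathbf 1(\xi>\ell)]\le6e^{-\ell}.$$
This also holds for $\ell<1$, since $\mathbb E\rho=1$, and for $\ell>1/\lambda$, since $\xi\le1/\lambda$. Integrating gives $\mathbb E[(1+\rho)e^{\xi/2}]\le2+\int_0^\infty3e^{-\ell/2}\,d\ell=8$. ∎

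We can now remove several dimensions.

**Proposition 1.** Let $m\ge4n$, $1\le t\le m/2$, $h\ge1$ and $\eta\in(0,\frac12]$. Let $E$ be a set of $n$-frames in $\mathbb R^m$ with $\mu(E)\ge e^{-h}$. Let $H$ be a uniformly random subspace of codimension $t$, and let $R:=\mu_H(E)/\mu(E)$. Then
$$\mathbb E\big[(1+R)\mathbf 1(|R-1|>\eta)\big]\le8^t\exp\Big(-\frac{c\eta m}{\sqrt{nh}+h}\Big).$$

*Proof.* Generate $\mathbb R^m=H_0\supset\dots\supset H_t=H$ by successive uniformly random hyperplanes. Then $R_j:=\mu_{H_j}(E)/\mu(E)$ is a martingale. Let $T$ be the first $j$ with $|R_j-1|>\eta$, or $\infty$ if there is none.

For $j\le\min\{T,t\}$, we have $\mu_{H_{j-1}}(E)\ge e^{-2h}$ and $\dim H_{j-1}\ge m/2\ge2n$. So Lemma 3 applies conditionally on the past, with
$$\rho_j:=\frac{R_j}{R_{j-1}},\qquad\lambda:=\frac{4C_1(\sqrt{nh}+h)}{m},\qquad\xi_j:=\frac{\min\{|\rho_j-1|,1\}}{\lambda}.$$
It follows that $\Pi:=\prod_{j\le\min\{T,t\}}(1+\rho_j)e^{\xi_j/2}$ has $\mathbb E\Pi\le8^t$.

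If $T\le t$, then $\lambda\sum_{j\le T}\xi_j\ge\eta/2$, since otherwise $|R_T-1|\le e^{\eta/2}-1\le\eta$. Also $1+R_T\le\prod_{j\le T}(1+\rho_j)$. By optional stopping,
$$\mathbb E[(1+R_t)\mathbf 1(T\le t)]=\mathbb E[(1+R_T)\mathbf 1(T\le t)]\le e^{-\eta/(4\lambda)}\,\mathbb E\Pi.$$
This proves the claim, because $|R_t-1|>\eta$ implies $T\le t$. ∎

## 4 Privacy from Low Memorization

In this section, we prove Theorems 1 and 2. Algorithm 1 first makes $\mathcal A$ deterministic by exponential clocks, the standard correlated sampling device used in [LE18]. It then computes the output distribution under random mixing, for each subset of $m-t$ records. Finally, it interpolates between the pointwise minimum and maximum of these distributions.

> **Algorithm 1:** $\mathsf{PrivSim}(X,\mathcal A,h,\epsilon,\delta,\eta)$
>
> **Input:** $X\in\mathbb R^{m\times d}$, and an algorithm $\mathcal A$ on $n$ samples with countable range $\mathcal Y$.
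>
> 1. $t\gets\lceil\frac2\epsilon\log\frac{12}{\delta\eta}\rceil$ and $\tau\gets e^{-3h}$.
> 2. Draw i.i.d. $r_y\sim\mathrm{Exp}(1)$ for $y\in\mathcal Y$, and set $f(\cdot)\gets\arg\min_y r_y/\mathcal A(y\mid\cdot)$. Where there is no unique minimizer, $f$ takes a fixed default value.
> 3. For $S\subseteq[m]$ with $|S|=m-t$, set $q_S(y)\gets\Pr_{U\sim\mu_{\mathbb R^S}}[f(UX)=y]$.
> 4. For $0\le j\le t$, set
> $$a_j(y)\gets\max_{T\subseteq[m],\,|T|=m-j}\ \ \min_{S\subseteq T,\,|S|=m-t}\mathcal T_\tau(q_S(y)),\qquad Z_j\gets\sum_ya_j(y).$$
> 5. $J\gets\max\{j\le t:Z_j\le2\}$.
> 6. $w(y)\gets\sum_{j=0}^Je^{-\epsilon j/2}a_j(y)$ and $w(\perp)\gets\frac{12}\delta e^{-\epsilon J/2}$.
> 7. **Return** an element of $\mathcal Y\cup\{\perp\}$ drawn with probability proportional to $w$.

Here $\mathbb R^S$ is the coordinate subspace indexed by $S$, so $q_S$ depends only on the records in $S$. The index $J$ exists because $Z_0\le1$.

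### 4.1 Privacy analysis

The privacy proof uses no assumption on $\mathcal A$ or on the data.

**Lemma 4.** Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Fix the clocks $r$. Let $X,X'$ differ in row $i$, and use primes for quantities computed from $X'$. We claim that
$$a_j(y)\le a'_{j+1}(y)\qquad(0\le j<t).\tag{2}$$
Take a set $T$ attaining $a_j(y)$. Delete $i$ from it, or delete any element if $i\notin T$. The inner minimum can only increase, and it no longer depends on row $i$. This proves (2), and the same holds with $X$ and $X'$ exchanged. In particular, $Z'_{J-1}\le Z_J\le2$ when $J\ge1$. By symmetry, $|J-J'|\le1$.

Apply (2) to the terms $j\le J-2$ of $w$, for which $j+1\le J'$. The remaining terms have total mass at most $2(1+e^{1/2})e^{-\epsilon J/2}\le\frac\delta2w(\perp)$. Also $w(\perp)\le e^{\epsilon/2}w'(\perp)$. Writing $W$ and $W'$ for the total weights, every $O\subseteq\mathcal Y\cup\{\perp\}$ therefore satisfies
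$$w(O)\le e^{\epsilon/2}w'(O)+\tfrac\delta2W.$$
The symmetric inequality for the whole range gives $(1-\frac\delta2)W'\le e^{\epsilon/2}W$. Combining the two,
$$\Big(1-\frac\delta2\Big)\frac{w(O)}W\le e^\epsilon\frac{w'(O)}{W'}+\frac\delta2 .$$
Since $w(O)/W\le1$, the claim follows for fixed $r$. Averaging over $r$ preserves it. ∎

### 4.2 Utility analysis

Throughout this subsection, $P=\mathcal N(0,\Sigma)$ and $X\sim P^m$. We assume that $\mathcal A$ is $(h,\eta)$-bounded on $P$, where $\eta\le\frac13$ and $h\ge\log\frac1\eta$. For every fixed $n$-frame $U$, we have $UX\sim P^n$. Define
$$E_y:=\{U:f(UX)=y\},\qquad q_H(y):=\mu_H(E_y),\qquad q(y):=\mu(E_y).$$
We first show that answers of very small probability carry little total mass.

**Lemma 5.** Let $L:=\sum_yq(y)\mathbf 1(q(y)<4\tau)$. Then $\mathbb EL\le6\eta$.

*Proof.* For a fixed input $V$, the minimum $\zeta:=\min_yr_y/\mathcal A(y\mid V)$ has law $\mathrm{Exp}(1)$, and the minimizer $Y=f(V)$ has law $\mathcal A(\cdot\mid V)$. With $Q$ as in Definition 1, let
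$$\Lambda:=\{y:r_y\le he^hQ(y)\},\qquad\text{so that}\qquad\mathbb E|\Lambda|\le he^h\le e^{2h}.$$
Since $r_Y=\zeta\mathcal A(Y\mid V)$, we have $Y\in\Lambda$ unless $\zeta>h$ or $\mathcal A(Y\mid V)>e^hQ(Y)$. For $V\sim P^n$, each of these events has probability at most $\eta$. Taking $V=UX$ with $U\sim\mu$ gives $\mathbb E\sum_{y\notin\Lambda}q(y)\le2\eta$. Therefore $\mathbb EL\le2\eta+4\tau e^{2h}\le6\eta$. ∎

We next control the effect of deleting records. For a subspace $H$, let
$$\Gamma(X,H):=\sum_y\big(\mathcal T_\tau(q_H(y))-(1+\eta)q(y)\big)_++\sum_{y:\,q(y)\ge4\tau}\big((1-\eta)q(y)-\mathcal T_\tau(q_H(y))\big)_+ .$$

**Lemma 6.** Suppose that, for a sufficiently large $C$,
$$m\ge4n+C\,\frac{\sqrt{nh}+h}{\epsilon\eta}\,\log\frac1{\delta\eta}\,\log m.\tag{3}$$
Then $\Xi:=\sum_{|S|=m-t}\Gamma(X,\mathbb R^S)$ satisfies $\mathbb E\Xi\le\eta$.

*Proof.* Condition (3) ensures $t\le m/2$. First fix $r$ and $X$, and let $H$ be uniformly random of codimension $t$. Let $\Delta$ be the bound in Proposition 1 with $5h$ in place of $h$. It applies to every set of measure at least $\tau/4\ge e^{-5h}$.

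Consider $y$ with $q(y)\ge\tau/4$, and put $R:=q_H(y)/q(y)$. If $|R-1|\le\eta$, then $y$ contributes nothing to $\Gamma$. For the second sum, this is because $q(y)\ge4\tau$ forces $q_H(y)>\tau$. Otherwise $y$ contributes at most $q(y)(1+R)$. Its expected contribution is thus at most $q(y)\Delta$.

Now enumerate the answers with $q(y)<\tau/4$ and group them greedily. This gives finitely many groups of mass in $[\tau/4,\tau/2)$, and a remainder of mass at most $\tau/4$. For each group, let $E$ be the union of its sets $E_y$. For the remainder, enlarge this union to have measure $\tau/4$. With $R:=\mu_H(E)/\mu(E)$, each group, including the remainder, contributes at most
$$\mu_H(E)\mathbf 1(\mu_H(E)>\tau)\le\mu(E)\,R\,\mathbf 1(R>2).$$
This has expectation at most $\mu(E)\Delta$. Summing all contributions gives $\mathbb E_H\Gamma(X,H)\le2\Delta$.

Next fix $S$, and let $O$ be an independent Haar-distributed $m\times m$ orthogonal matrix. Then $OX$ has the same law as $X$, and $\Gamma(OX,\mathbb R^S)=\Gamma(X,O^\top\mathbb R^S)$. The subspace $O^\top\mathbb R^S$ is uniform and independent of $(r,X)$. Hence $\mathbb E\Gamma(X,\mathbb R^S)\le2\Delta$. There are at most $m^t$ sets $S$, so by (3),
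$$\mathbb E\Xi\le2(8m)^t\exp\Big(-\frac{c\eta m}{\sqrt{nh}+h}\Big)\le\eta.\qquad∎$$

Combining these estimates gives our main result.

**Theorem 1.** Let $\mathcal A$ be any algorithm on $n$ samples in $\mathbb R^d$ with countable range. Let $\eta\in(0,\frac13]$ and $h\ge\log\frac1\eta$, and let $m$ satisfy (3). Then Algorithm 1, denoted $\mathcal M$, is $(\epsilon,\delta)$-DP on $\mathbb R^{m\times d}$. Moreover, for every centered Gaussian $P$ on which $\mathcal A$ is $(h,\eta)$-bounded, the output laws satisfy
$$\mathrm{TV}\big(\mathcal M(P^m),\mathcal A(P^n)\big)\le11\eta.$$

*Proof.* Privacy is Lemma 4. For utility, note that $a_0$ and $a_t$ are the pointwise minimum and maximum of $\mathcal T_\tau(q_S)$ over all $S$ of size $m-t$. The definition of $\Xi$ gives
$$Z_t\le1+\eta+\Xi,\qquad Z_0\ge1-\eta-L-\Xi.$$

Suppose that $\Xi\le\frac12$. Then $J=t$ and $w(\perp)\le\eta$. Since $a_0\le a_j\le a_t$ and $\sum_{j\le t}e^{-\epsilon j/2}\ge1$, the probability of returning $y$ given $(r,X)$ is at least $a_0(y)/(1+2\eta+\Xi)$. Fix any $S_0$ of size $m-t$. As $q_{S_0}\ge a_0$,
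$$\mathrm{TV}\big(\mathcal M(\cdot\mid r,X),\,q_{S_0}\big)\le1-\frac{Z_0}{1+2\eta+\Xi}\le3\eta+L+2\Xi.$$
The final bound holds trivially when $\Xi>\frac12$.

Averaged over $(r,X)$, the distribution $q_{S_0}$ is exactly $\mathcal A(P^n)$. The claim follows from convexity of total variation and Lemmas 5 and 6. ∎

### 4.3 The characterization

The other direction is known in several forms [MMP+10, RRST16, FLT26]. We include a proof of the form that we use.

**Lemma 7.** If $\mathcal A$ is $(\epsilon,\delta)$-DP on $n$ samples and has finite range $\mathcal Y$, then for every $P$,
$$\mathrm{mem}(\mathcal A,P)\le Cn\big(\epsilon^2+\delta\log(e|\mathcal Y|/\delta)\big).$$

*Proof.* By the chain rule, it suffices to bound $I(X_j;Y\mid X_{<j}=x_{<j})$. Let $p_x$ be the law of $Y$ given also $X_j=x$. Let $p:=\mathbb E_xp_x$ and $\ell:=p_x(y)/p(y)$. The information equals $\mathbb E[\ell\log\ell-\ell+1]$, for independent $x\sim P$ and $y\sim p$.

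Averaging the DP inequalities shows that $(\ell-e^\epsilon)_+$ and $(e^{-\epsilon}-\ell)_+$ each have mean at most $\delta$. Let $z$ be their sum, so that $|\ell-1|\le2\epsilon+z$. When $\ell\le2e^\epsilon$, we have $z\le e$ and
$$\ell\log\ell-\ell+1\le(\ell-1)^2\le8\epsilon^2+2ez.$$
This range contributes $O(\epsilon^2+\delta)$.

For the other range, let $\pi_y:=\mathbb E_x[p_x(y)\mathbf 1(\ell>2e^\epsilon)]\le p(y)$. There $\ell\le2(\ell-e^\epsilon)$, so $\sum_y\pi_y\le2\delta$. Since $\ell\le1/p(y)$, the contribution is at most $\sum_y\pi_y\log(1/\pi_y)\le2\delta\log(e|\mathcal Y|/\delta)$. ∎

**Theorem 2.** The following hold for every task under Model 1.

1. For $\eta\in(0,\frac12]$, let $N:=N_{\rm mem}(\epsilon,\beta)\,\eta^{-2}\log\frac1{\delta\eta}$. Then $N_{\rm priv}(\epsilon,\delta,\beta+\eta)=O(N\log N)$.
2. If $\delta\log(e|\mathcal Y|/\delta)\le\epsilon^2$, then $N_{\rm mem}(\epsilon,\beta)=O\big(N_{\rm priv}(\epsilon,\delta,\beta)+\epsilon^{-2}\big)$.

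*Proof.* For Item 1, let $\mathcal A$ attain $n=N_{\rm mem}(\epsilon,\beta)$. Set $\eta_0:=\eta/11$ and $h:=\epsilon^2n/\eta_0\ge1/\eta_0$. By Fact 2, $\mathcal A$ is $(h,\eta_0)$-bounded on every Gaussian in the class. Since $\sqrt{nh}+h\le2\epsilon n/\eta_0$, condition (3) with $\eta_0$ holds for some $m=O(N\log N)$. Apply Theorem 1, and replace $\perp$ by an arbitrary answer.

For Item 2, Lemma 7 shows that a private algorithm on $n$ samples memorizes at most $2C\epsilon^2n$. Pad its input with unused samples, up to a total of $\lceil(2C+1)n+\epsilon^{-2}\rceil$. ∎

**Remark 1.** When $\mathcal C$ is finite, a single prior certifies the lower bound. For $\beta>0$, define
$$\phi_\Sigma(\mathcal A):=\frac{\Pr_\Sigma[\mathcal A\text{ fails}]}{\beta}+\frac{1+\mathrm{mem}(\mathcal A,\mathcal N(0,\Sigma))}{\epsilon^2n},$$
which is convex in $\mathcal A$. If $n<N_{\rm mem}(\epsilon,\beta)$, then $\max_\Sigma\phi_\Sigma(\mathcal A)>1$ for every $\mathcal A$. A separating hyperplane gives a prior with $\mathbb E\phi_\Sigma(\mathcal A)\ge1$ for every $\mathcal A$. Under this prior, average failure probability at most $\beta/2$ forces $I(X;\mathcal A(X)\mid\Sigma)\ge\epsilon^2n/2-1$.

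## 5 Private Sparse Covariance Tasks and PCA

### 5.1 Upper bound

By Theorem 1, it is enough to find an accurate estimator with low memorization. We use the following data processing estimate. A related log-Sobolev argument is used for lower bounds in [FLT26].

**Lemma 8.** Let $Z,W$ be independent standard Gaussian vectors, let $F$ be $K$-Lipschitz, and let $\Phi$ take at most $e^b$ values. For $\omega>0$, the output $Y:=\Phi(F(Z)+\omega W)$ satisfies $I(Z;Y)\le K^2b/\omega^2$.

*Proof.* Let $\phi_y(x):=\Pr[\Phi(x+\omega W)=y]$. Each $\phi_y$ is smooth and either positive everywhere or identically zero. We discard those that are zero. Differentiating the Gaussian density gives
$$\nabla\phi_y(x)=\omega^{-1}\phi_y(x)\,\mathbb E[W\mid\Phi(x+\omega W)=y].$$
If an event has probability $\pi$, then the conditional mean $v$ of $W$ on it has $\|v\|_2^2\le2\log(1/\pi)$. Indeed, Jensen's inequality applied to $e^{\langle v,W\rangle}$ gives $e^{\|v\|_2^2}\le e^{\|v\|_2^2/2}/\pi$.

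So $p_y:=\phi_y\circ F$ satisfies $\|\nabla p_y\|_2^2\le2(K/\omega)^2p_y^2\log(1/p_y)$ almost everywhere. The Gaussian log-Sobolev inequality now gives
$$I(Z;Y)=\sum_y\mathbb E\Big[p_y\log\frac{p_y}{\mathbb Ep_y}\Big]\le\frac12\sum_y\mathbb E\frac{\|\nabla p_y\|_2^2}{p_y}\le\frac{K^2}{\omega^2}\,\mathbb E\sum_yp_y\log\frac1{p_y}\le\frac{K^2b}{\omega^2}.\qquad∎$$

**Theorem 3.** Consider a task under Model 2 with $d\ge2$ and $\log|\mathcal Y|\le b$, where $b\ge1$. Let $0<\nu\le k^{-1/2}$. Suppose that a map $\Phi:\mathbb R^{d\times d}\to\mathcal Y$ satisfies $\Phi(M)\in\mathcal G_\Sigma$ whenever $\Sigma\in\mathcal C$ and $\|M-\Sigma\|_\infty\le\nu$. Then for every constant $\beta\in(0,1)$,
$$N_{\rm priv}(\epsilon,\delta,\beta)=\widetilde O\Big(\frac1{\nu^2}+\frac{\sqrt b}{\nu\epsilon}\Big).$$

*Proof.* Constants in this proof may depend on $\beta$. Set
$$\eta:=\frac\beta{24},\quad B:=\frac{\sqrt{b\log d}}\nu,\quad n:=\Big\lceil C\Big(\frac{\log d}{\nu^2}+B\Big)\Big\rceil,\quad\omega:=\frac{\nu}{2\sqrt{2\log(2d^2/\eta)}}.$$
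Let $\widehat\Sigma:=X^\top X/n$, and let $S(X)$ be its entrywise soft threshold at level $\nu/4$. The estimator $\mathcal A$ returns $\Phi(S(X)+\omega W)$, where $W$ has i.i.d. standard Gaussian entries.

**Accuracy.** Let $N_j$ be the support of column $j$ of $\Sigma$, and let $X_{N_j}$ consist of the corresponding columns of $X$. Let $\mathcal E$ be the event that
$$\|\widehat\Sigma-\Sigma\|_\infty\le\nu/4\qquad\text{and}\qquad\|X_{N_j}\|_{\rm op}\le2\sqrt n\ \text{ for all }j.$$
We have $n\ge C\nu^{-2}\log d\ge Ck\log d$. Bernstein's inequality and the standard bound on the norm of a Gaussian matrix therefore give $\Pr[\mathcal E]\ge1-\eta$. On $\mathcal E$, we have $\|S(X)-\Sigma\|_\infty\le\nu/2$. Also $\|\omega W\|_\infty\le\nu/2$ except with probability $\eta$. So $\mathcal A$ fails with probability at most $2\eta$.

**Memorization.** On $\mathcal E$, the matrix $S(X)$ vanishes outside the support of $\Sigma$. Take $X,X'\in\mathcal E$ and let $D:=X-X'$, with columns $D_j$. Then $X^\top X-X'^\top X'=X^\top D+D^\top X'$. Restricted to the support of $\Sigma$, the first term has squared Frobenius norm
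$$\sum_j\|X_{N_j}^\top D_j\|_2^2\le4n\|D\|_F^2,$$
and the second obeys the same bound. Soft thresholding is a contraction, so $\|S(X)-S(X')\|_F\le4\|D\|_F/\sqrt n$.

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. The map $Z\mapsto S(X)$ is $(4/\sqrt n)$-Lipschitz on $\mathcal E$. Kirszbraun's theorem extends it to a map $F$ on the whole space with the same Lipschitz constant. This extension depends on $\Sigma$, but it appears only in the analysis.

By Lemma 8, $\Phi(F(Z)+\omega W)$ has mutual information $O(B^2/n)$ with $Z$. On $\mathcal E$, its conditional law given $Z$ is $\mathcal A(\cdot\mid X)$. Fact 2 and $n=O(B^2)$ now show that $\mathcal A$ is $(h,2\eta)$-bounded, for some $h=O(B^2/n)$ with $h\ge1/\eta$ that does not depend on $\Sigma$.

Since $n\ge B$, we have $\sqrt{nh}+h=O(B)$. Theorem 1 gives a private algorithm on $4n+\widetilde O(B/\epsilon)$ samples that fails with probability at most $2\eta+22\eta=\beta$. ∎

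We apply this to Problem 1.

**Theorem 4.** Under Model 2, for all $s\in[d]$ and $\alpha\in(0,1)$, there is an $(\epsilon,\delta)$-DP algorithm on
$$\widetilde O\Big(\frac{k^2}{\alpha^2}+\frac{k\sqrt s}{\alpha\epsilon}\Big)$$
samples that, with probability at least $\frac9{10}$, returns a unit vector $v$ with $v^\top\Sigma v\ge\lambda^{(s)}(\Sigma)-\alpha$.

*Proof.* Let $\mathcal Y$ be an $\frac\alpha8$-net of the $s$-sparse unit vectors with $\log|\mathcal Y|\le s\log(24d/\alpha)$. Set $\nu:=\alpha/(8k)$, and let $\Phi(M)$ maximize $v^\top\mathcal T_\nu(M)v$ over $\mathcal Y$.

If $\|M-\Sigma\|_\infty\le\nu$, then $\mathcal T_\nu(M)-\Sigma$ is $k$-RCS with entries of magnitude at most $2\nu$. Its operator norm is thus at most $\alpha/4$. The maximizer loses at most $\alpha/2$ from this error and $\alpha/4$ from the net. Apply Theorem 3. ∎

### 5.2 Lower bound

We now show that the quadratic relation between $s$ and $\epsilon n$ cannot be improved, even by algorithms that output dense vectors.

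**Construction 1.** Let $\Sigma_0\in\mathbb R^{D\times D}$ be any positive definite $k$-RCS matrix with $\|\Sigma_0\|_{\rm op}\le1$ and condition number $\kappa$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^D$, let $R_\theta$ be block diagonal, with $j$th block the planar rotation by $\theta_j$. Set
$$\Sigma_\theta:=R_\theta(\Sigma_0\otimes I_2)R_\theta^\top.$$
Draw $\theta$ uniformly, and then draw $x_1,\dots,x_n$ i.i.d. from $\mathcal N(0,\Sigma_\theta)$.

Each $\Sigma_\theta$ is $2k$-RCS and has the eigenvalues of $\Sigma_0$, each repeated twice. Also $\lambda^{(s)}(\Sigma_0)\le\lambda^{(2s)}(\Sigma_\theta)$. Let $\psi_\theta(x)\in\mathbb R^D$ be the gradient in $\theta$ of the log-density, and let $\Psi:=\sum_i\psi_\theta(x_i)$. We first bound what a private output reveals about this score.

**Lemma 9.** Let $Y$ be the output of an $(\epsilon,\delta)$-DP algorithm under Construction 1, with $\delta\le\epsilon^2/D$. Then $\bar\Psi:=\mathbb E[\Psi\mid Y,\theta]$ satisfies $\mathbb E\|\bar\Psi\|_2\le10\epsilon n\sqrt\kappa$.

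*Proof.* The derivative of $\Sigma_\theta$ along a unit vector $a$ is $G\Sigma_\theta-\Sigma_\theta G$, where $G$ is block diagonal and antisymmetric with $\|G\|_F^2=2$. The formula for Gaussian Fisher information gives
$$\mathbb E[\langle a,\psi_\theta(x)\rangle^2\mid\theta]=\tfrac12\big\|\Sigma_\theta^{-1/2}G\Sigma_\theta^{1/2}-\Sigma_\theta^{1/2}G\Sigma_\theta^{-1/2}\big\|_F^2\le4\kappa.$$

Let $u(Y,\theta)$ be a unit vector in the direction of $\bar\Psi$, and let $Z_i:=\langle u(Y,\theta),\psi_\theta(x_i)\rangle$. Then $\mathbb E\|\bar\Psi\|_2=\sum_i\mathbb EZ_i$ and $\mathbb EZ_i^2\le4\kappa D$. Let $Y'$ be the output after $x_i$ is replaced by a fresh sample, and let $Z_i':=\langle u(Y',\theta),\psi_\theta(x_i)\rangle$. Given $\theta$, the output $Y'$ is independent of $x_i$. Hence $\mathbb EZ_i'=0$ and $\mathbb E(Z_i')^2\le4\kappa$.

Apply Fact 1 conditionally on $\theta$ and all samples, and then apply Jensen's inequality. This gives
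$$\mathbb EZ_i\le4\epsilon\sqrt\kappa+4\sqrt{\delta\kappa(D+1)}\le10\epsilon\sqrt\kappa.\qquad∎$$

**Theorem 5.** Under Construction 1, let $v$ be the unit vector returned by any $(\epsilon,\delta)$-DP algorithm, with $\delta\le\epsilon^2/D$. Then for every $s\in[D]$,
$$\mathbb E\,v^\top\Sigma_\theta v\le\lambda^{(s)}(\Sigma_0)+10\,\epsilon n\sqrt{\frac{\kappa k}{s}}.$$

*Proof.* Identify $v\in\mathbb R^{2D}$ with $z\in\mathbb C^D$, and let $K_{jl}:=\mathbb E[e^{\mathrm i(\theta_j-\theta_l)}\mid v]$. With $\circ$ denoting the entrywise product,
$$\mathbb E[v^\top\Sigma_\theta v\mid v]=z^*(\Sigma_0\circ K)z.$$
For bounded $\phi$, we have $\partial_{\theta_j}\mathbb E[\phi(v)\mid\theta]=\mathbb E[\phi(v)\bar\Psi_j\mid\theta]$. For $j\ne l$, integration by parts in $\theta_j$ therefore gives
$$\mathbb E\big[\phi(v)e^{\mathrm i(\theta_j-\theta_l)}\big]=\mathrm i\,\mathbb E\big[\phi(v)e^{\mathrm i(\theta_j-\theta_l)}\bar\Psi_j\big].$$
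It follows that $|K_{jl}|=|K_{lj}|\le g_j:=\mathbb E[|\bar\Psi_j|\mid v]$. By convexity, $\mathbb E\|g\|_2\le\mathbb E\|\bar\Psi\|_2$.

Let $S$ index the $s$ largest coordinates of $g$, so that $g_j\le\|g\|_2/\sqrt s$ outside $S$. Split $\Sigma_0\circ K$ into two Hermitian parts. The first consists of the $S\times S$ block and the remaining diagonal entries. The block is an average of unitary conjugates of $[\Sigma_0]_{S\times S}$, and each diagonal entry is at most $\lambda^{(1)}(\Sigma_0)$. So the first part has norm at most $\lambda^{(s)}(\Sigma_0)$.

Each entry of the second part has modulus at most $|[\Sigma_0]_{jl}|\,\|g\|_2/\sqrt s$. Every row of $\Sigma_0$ has $\ell_1$ norm at most $\sqrt k$, so this part has norm at most $\|g\|_2\sqrt{k/s}$. Take expectations and apply Lemma 9. ∎

It remains to see how small the sparse eigenvalues of a $k$-RCS covariance can be. As in the Alon–Boppana bound, expanders are extremal up to a constant.

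**Corollary 1.** Consider Problem 1 over all $k$-RCS covariances with $\lambda_1(\Sigma)=1$.

1. $\widetilde O(k^3+k^2/\epsilon)$ samples suffice to achieve $v^\top\Sigma v\ge1/(2\sqrt k)$ with probability $\frac9{10}$.
2. Let $k\ge8$, let $d$ be a multiple of $4$ that is sufficiently large in terms of $k$, and let $\delta\le\epsilon^2/d$. Achieving $v^\top\Sigma v\ge C/\sqrt k$ with probability $\frac12$ requires $n=\Omega(\sqrt d/(\epsilon k^{3/2}))$.

*Proof.* For Item 1, some column satisfies $1\le\|\Sigma e_i\|_1\le\sqrt k\|\Sigma e_i\|_2$. The numbers $m_j:=e_i^\top\Sigma^je_i$ are moments of a probability measure on $[0,1]$, so $m_3\ge m_2^{3/2}$. The $k$-sparse vector $\Sigma e_i$ therefore has Rayleigh quotient $m_3/m_2\ge\sqrt{m_2}\ge1/\sqrt k$. Apply Theorem 4 with $s=k$ and $\alpha=1/(2\sqrt k)$.

For Item 2, let $r:=\lfloor k/2\rfloor-1\ge3$ and $D:=d/2$. By Friedman's theorem [Fri08], there is an $r$-regular graph on $D$ vertices whose adjacency matrix $A$ has all eigenvalues except the top one in $[-3\sqrt r,3\sqrt r]$. Set
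$$\Sigma_0:=\frac{A+4\sqrt r\,I}{r+4\sqrt r}.$$
This matrix is $(r+1)$-RCS, with top eigenvalue $1$ and $\kappa\le5\sqrt r$. So every $\Sigma_\theta$ belongs to our class. Moreover $\Sigma_0\preceq\frac7{\sqrt r}I+\frac1D\mathbf 1\mathbf 1^\top$, so $\lambda^{(s)}(\Sigma_0)\le7/\sqrt r+s/D$. Theorem 5 with $s=\lceil D/\sqrt r\rceil$ gives
$$\mathbb E\,v^\top\Sigma_\theta v\le\frac9{\sqrt r}+\frac{32\,\epsilon nr}{\sqrt D}.$$
For large enough $C$, the assumed guarantee makes the left side at least $10/\sqrt r$. Rearranging proves the claim. ∎

## A The Distributional Assumption in Theorem 1

**Unknown means.** For $\eta\le\frac16$, Theorem 1 extends to all $P=\mathcal N(a,\Sigma)$. The sample size grows by a factor of $O(\log(m/\eta))$, and the error becomes $O(\eta)$. To prove this, let $P'$ be the law of $(g,ga+z)$, where $g\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,\Sigma)$ are independent. This is a centered Gaussian on $\mathbb R^{d+1}$. We convert samples in both directions.

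First take $n'=O(n+\log\frac1\eta)$ samples from $P'$, with $n'>n$, and write them as $(\mathbf g,\mathbf ga^\top+Z)$. With probability at least $1-\eta$, we have $\|\mathbf g\|_2^2\ge n$. In that case a reflection maps $\mathbf g$ to $(\mathbf 1_n,\sqrt{\|\mathbf g\|_2^2-n},0,\dots,0)$. Its first $n$ rows form a frame $U$, and $U(\mathbf ga^\top+Z)\sim P^n$ given $\mathbf g$. Let $\mathcal A'$ run $\mathcal A$ on these rows, and return a default answer if $\|\mathbf g\|_2^2<n$. Then $\mathcal A'$ is $(h,2\eta)$-bounded on $P'$, and its output law is within $\eta$ of $\mathcal A(P^n)$. Apply Theorem 1 to $\mathcal A'$.

To supply the resulting algorithm with $m$ samples from $P'$, split the samples from $P$ into $m$ blocks of size $\ell:=\lceil2\log(2m/\eta)\rceil$. For each block, draw $g\sim\mathcal N(0,1)$. If $g^2\le\ell$, choose a unit vector $u\in\mathbb R^\ell$ with $\langle u,\mathbf 1\rangle=g$ and output $(g,\sum_iu_ix_i)$. Otherwise output zero. The resulting dataset is within total variation $\eta$ of $(P')^m$. Each record affects only one block, so privacy is preserved.

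**Arbitrary distributions.** A standard example shows that some distributional assumption is needed. Let $P$ be the empirical distribution of $M$ i.i.d. uniform points from a much larger finite set $\mathcal Y$. The task is to output a point in the support of $P$. Returning one sample solves it, with memorization at most $\log M$.

For $m\le\sqrt M/10$, a sample of size $m$ is within total variation $0.01$ of $m$ i.i.d. uniform points of $\mathcal Y$. On such points, an $(\epsilon,\delta)$-DP algorithm returns one of its inputs with probability at most $m(e^\epsilon/|\mathcal Y|+\delta)$. It finds an unseen support point with probability at most $M/|\mathcal Y|$. So when $\delta\le1/(10m)$, privacy requires $m=\Omega(\sqrt M)$, which is exponential in the memorization.
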